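# Efficient Portfolios by Joint Estimation-Robustness Optimization with General Uncertainty Sets and Portfolio Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint Estimation and Robustness Optimization (JERO) chooses the portfolio that meets given targets over the largest possible uncertainty set. Wang, Kong, Ahipasaoglu and Qi recently proved that, for one ellipsoidal uncertainty set and the budget constraint alone, this portfolio is mean-variance efficient and has a closed form. This paper removes both restrictions. For four or more assets, we determine all families of mean-covariance uncertainty sets for which JERO has an efficient solution under every closed set of portfolio constraints, convex or not. The criterion is a one-sided spherical symmetry about the estimated mean. For a class that includes the full Gaussian likelihood region, the solution under any convex constraints is unique and is located by a scalar condition. For the original model, the closed form extends to all linear constraints, and the portfolio can be computed exactly in polynomial time. For ellipsoids of other shapes, we give a sharp bound on the loss of efficiency.

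## 1 Introduction

An investor who sets a return target and a risk target, and who distrusts the estimated parameters, faces two questions. The first is whether insisting on robustness moves the portfolio off the efficient frontier of Markowitz [2]. The second is where the portfolio lies once trading restrictions are imposed. Wang, Kong, Ahipasaoglu and Qi [1] answered both for a particular uncertainty set when the only restriction is the budget. We answer the first for general uncertainty sets and general restrictions, and the second for general convex restrictions.

### 1.1 Robust optimization and efficiency

Robust Optimization (RO) protects a decision against all parameters in an uncertainty set of prescribed size [3]. Several RO models are known to return classical portfolios. Schöttle and Werner [4] treated confidence ellipsoids shaped by the covariance matrix, with compact convex constraints, and found that the robust frontier is an initial part of the classical one. Under the budget constraint, Baviera and Bianchi [5] showed that a Kullback–Leibler ball acts as an increase in risk aversion. Armstrong [6] explained such results by symmetry: without trading restrictions, a rule that respects the isomorphisms of the market can only produce two-fund portfolios.

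All of these are sufficient conditions. Other sets are also in use, such as ellipsoids with diagonal shape matrices [7] and sets defined by an angle [8]. We are not aware of an earlier necessary and sufficient condition for efficiency.

### 1.2 JERO framework

Zhu, Xie and Sim [9] proposed to maximize the size $r$ of the uncertainty set subject to robust constraints. The JERO-MV model of [1] applies this idea to return and risk. With estimates $\hat\beta$ and $\hat C$, its uncertainty set is the profile likelihood region

$$
\mathcal E_{pl}(r):=\big\{(\beta,C_\beta)\ \big|\ \|\beta-\hat\beta\|^2_{\hat C^{-1}}\le e^{2r}-1\big\},\qquad C_\beta:=\hat C+(\beta-\hat\beta)(\beta-\hat\beta)^\top . \tag{1}
$$

Theorems 5 and 6 of [1] show that, under the budget constraint, the optimal portfolio is efficient. It is the minimum variance portfolio, the tangent portfolio, or a portfolio given by a quadratic formula. With further constraints, [1] approximates the solution by bisection. For long-only portfolios, it observes efficiency numerically and explains it informally.

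### 1.3 Main contributions

(i) **Efficiency is characterized.** Theorem 1 gives a geometric condition, which we call alignment, that is necessary and sufficient for JERO to have an efficient solution under every closed constraint set. It allows any number of robust constraints on return, risk, Sharpe ratio and Gaussian value-at-risk. The invariance used in [6] does not imply this condition. For ellipsoids that violate it, Proposition 3 bounds the loss sharply.

(ii) **The portfolio is located under all convex constraints.** Theorem 2 proves uniqueness and extends the three regimes of [1] to every closed convex set. It also covers the full likelihood region, in which the covariance matrix is not tied to the mean.

(iii) **Linear constraints admit an exact solution.** Corollary 1 extends the quadratic formula of [1] to every polyhedron. Theorem 3 evaluates it exactly in polynomial time.

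For the set (1) and compact convex constraints, efficiency alone could also be deduced from [4]. The characterization, the location and the exact solution could not. Our proofs borrow the reflection technique of symmetrization theory [10], the critical line of Markowitz [11], and recovery of rational numbers by continued fractions [13].

Section 2 introduces alignment and Section 3 states the model. Section 4 contains the main results, Section 5 works out an example, and Section 6 concludes. The proofs are in the appendices.

## 2 Background on Portfolio Selection

We write $\|x\|_A:=(x^\top Ax)^{1/2}$ and $t_+:=\max\{t,0\}$, and $\mathbf 1$ is the vector of ones. There are $n$ assets. Throughout, $\hat C$ is positive definite and $\hat\beta$ is not a multiple of $\mathbf 1$. A portfolio is a point of $\mathcal W:=\{w\mid \mathbf 1^\top w=1\}$, with return $\mu_w:=\hat\beta^\top w$ and risk $\sigma_w:=\|w\|_{\hat C}$.

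We say that $w'$ *weakly dominates* $w$ if $\mu_{w'}\ge\mu_w$ and $\sigma_{w'}\le\sigma_w$, and that it *dominates* $w$ if one of these inequalities is also strict. A portfolio is *efficient in* $\mathcal P\subseteq\mathcal W$ if it belongs to $\mathcal P$ and no member of $\mathcal P$ dominates it. A function $f$ on $\mathcal W$ is *monotone* if $f(w')\ge f(w)$ whenever $w'$ weakly dominates $w$.

The minimum variance portfolio $w_{mvp}$ has return $\mu_{mvp}$ and risk $\sigma_{mvp}$. As in [1], set

$$
w_{mvp}=\frac{\hat C^{-1}\mathbf 1}{\mathbf 1^\top\hat C^{-1}\mathbf 1},\qquad 
\mu_0:=\|\hat\beta-\mu_{mvp}\mathbf 1\|_{\hat C^{-1}}>0,\qquad 
w_0:=\frac{\hat C^{-1}(\hat\beta-\mu_{mvp}\mathbf 1)}{\mu_0}.
$$

Let the columns of $U$ be a $\hat C$-orthonormal basis of $\mathbf 1^\perp$ that starts with $w_0$. Each portfolio is $w=w_{mvp}+Ux$ for a unique $x\in\mathbb R^{n-1}$, and

$$
\mu_w=\mu_{mvp}+\mu_0x_1,\qquad \sigma_w^2=\sigma_{mvp}^2+\|x\|^2 . \tag{2}
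$$

We give a vector $p\in\mathbb R^n$ the dual coordinates $\nu:=p^\top w_{mvp}$ and $\xi:=U^\top p$. Since $\hat C^{-1}=w_{mvp}w_{mvp}^\top/\sigma^2_{mvp}+UU^\top$,

$$
p^\top w=\nu+\xi^\top x,\qquad 
\|p-\hat\beta\|^2_{\hat C^{-1}}=\frac{(\nu-\mu_{mvp})^2}{\sigma_{mvp}^2}+\|\xi\|^2-2\mu_0\xi_1+\mu_0^2 . \tag{3}
$$

If $p$ were the mean vector, the frontier would be the curve $\mu=\nu+\|\xi\|(\sigma^2-\sigma^2_{mvp})^{1/2}$. We therefore call two vectors *frontier-equivalent* if they have the same $\nu$ and the same $\|\xi\|$. By (3), of two such vectors, the one with the larger $\xi_1$ is closer to $\hat\beta$.

**Definition.** For a nonempty compact set $K\subset\mathbb R^n$, let $K^\uparrow:=\operatorname{conv}K+\mathbb R_+\mathbf 1$. We call $K$ *aligned* if, for every $p\in K$, the set $K^\uparrow$ contains each $q$ that is frontier-equivalent to $p$ and satisfies $\|q-\hat\beta\|_{\hat C^{-1}}\le\|p-\hat\beta\|_{\hat C^{-1}}$.

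In words, a set that guards against some market must also guard against every market that has the same frontier and lies nearer to the estimate.

**Proposition 1.** *Let $n\ge3$. The function $m_K(w):=\min_{p\in K}p^\top w$ is monotone if and only if $K$ is aligned.*

## 3 JERO-MV Model with a General Uncertainty Set

### 3.1 Robust constraints

Let $\mathcal E(r)$, $r\ge0$, be a nondecreasing family of compact sets of pairs $(\beta,C)$ with $C\succeq0$. Assume that some pair in $\mathcal E(0)$ has $C\succ0$. Fix $k\ge2$ and numbers $\alpha_i,z_i\ge0$, and define

$$
m_i(w,r):=\min\big\{\alpha_i\beta^\top w-z_i\|w\|_C\ \big|\ (\beta,C)\in\mathcal E(r)\big\},\qquad i=1,\dots,k .
$$

We assume that $m_i(w,\cdot)$ is left-continuous. For a closed set $\mathcal P\subseteq\mathcal W$ and targets $\tau_i$, the model is

$$
\max_{w,\,r}\ r\qquad\text{s.t.}\quad m_i(w,r)\ge\tau_i\ \ (i=1,\dots,k),\quad w\in\mathcal P,\quad r\ge0 . \tag{4}
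$$

The first two constraints are always those of JERO-MV:

- the return constraint, $(\alpha_1,z_1,\tau_1)=(1,0,\bar\mu)$;
- the risk constraint, $(\alpha_2,z_2,\tau_2)=(0,1,-\bar\sigma)$ with $\bar\sigma>0$.

Further constraints with $\alpha_i=1$ and $z_i>0$ express a floor on the Sharpe ratio, or a cap on Gaussian value-at-risk or conditional value-at-risk. Note that $m_i(\cdot,r)=m_{K_i(r)}$ for the compact set

$$
K_i(r):=\big\{\alpha_i\beta+z_iC^{1/2}u\ \big|\ (\beta,C)\in\mathcal E(r),\ \|u\|\le1\big\}.
$$

Thus $K_1(r)$ is the set of candidate means, and $K_2(r)$ is the union of the candidate covariance ellipsoids.

The *radius* $R(w)$ is the supremum of those $r\ge0$ for which $w$ satisfies the $k$ constraints, with $\sup\emptyset=-\infty$. A portfolio is *feasible* if it lies in $\mathcal P$ and $R(w)\ge0$. It is *optimal* if it also maximizes $R$ over $\mathcal P$.

By left-continuity, $R(w)\ge r$ holds exactly when $w$ satisfies the constraints at $r$. Hence the sets $\{w\in\mathcal P\mid R(w)\ge r\}$, $r\ge 0$, are closed, and the risk constraint makes them bounded. So if (4) is feasible, its optimal portfolios form a nonempty compact set.

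### 3.2 Likelihood regions

We call the family *isotropic* if

$$
m_1(w,r)=\mu_w-a(r)\sigma_w,\qquad m_2(w,r)=-b(r)\sigma_w \tag{5}
$$

for increasing bijections $a:[0,\infty)\to[0,\infty)$ and $b:[0,\infty)\to[1,\infty)$. We then put $\psi:=b\circ a^{-1}$. The family (1) is isotropic with $a(r)=\sqrt{e^{2r}-1}$ and $b(r)=e^r$ [1, Section 3], so that $\psi(S)=\sqrt{1+S^2}$.

The set (1) allows only one covariance matrix for each mean. The full Gaussian likelihood region is $\mathcal E_{fl}(r):=\{(\beta,C)\mid C\succ0,\ D(\beta,C)\le r\}$, where

$$
2D(\beta,C):=\ln\det C-\ln\det\hat C+\operatorname{tr}(C^{-1}\hat C)-n+\|\beta-\hat\beta\|_{C^{-1}}^2 .
$$

**Proposition 2.** *Let $\varphi(y):=\ln y+1/y-1$. The family $\mathcal E_{fl}$ satisfies the assumptions of Section 3.1. It is isotropic, with $a(r)=\sqrt{e^{2r}-1}$ and with $b(r)\ge1$ determined by $\varphi(b(r)^2)=2r$.*

As $r\to0$, the variance inflation factor $b(r)^2$ is $1+2\sqrt r+O(r)$ here, against $1+2r+O(r^2)$ for (1). The two models therefore differ substantially.

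## 4 Efficient Portfolio by JERO-MV

### 4.1 The case: arbitrary constraints

**Theorem 1.** *Let $n\ge4$. For a family $\mathcal E(r)$ as in Section 3.1, the following statements are equivalent.*

*(a) For every closed $\mathcal P\subseteq\mathcal W$ and all targets for which (4) is feasible, some optimal portfolio is efficient in $\mathcal P$.*

*(b) The same holds whenever $\mathcal P$ is a line segment.*

*(c) The function $m_i(\cdot,r)$ is monotone for every $i$ and every $r\ge0$.*

*(d) The set $K_i(r)$ is aligned for every $i$ and every $r\ge0$.*

Statement (a) includes cardinality constraints, minimum holdings and round lots. On such sets one cannot expect every optimal portfolio to be efficient, because two portfolios of least variance may tie in radius and differ in return. The implication from (c) to (a) is elementary and holds for all $n$. The substance of the theorem is the converse and the geometric form (d).

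**Example 1.** Suppose $\mathcal E(r)$ is invariant under $(\beta,C)\mapsto(\hat\beta+T(\beta-\hat\beta),\,TCT^\top)$ whenever $T\hat CT^\top=\hat C$. Then $K_i(r)$ is a union of $\hat C^{-1}$-spheres centred at $\alpha_i\hat\beta$. Hence $m_i(w,r)=\alpha_i\mu_w-c_i(r)\sigma_w$ with $c_i(r)\ge0$, and (a) holds. This covers $\mathcal E_{pl}$ and $\mathcal E_{fl}$ for every $k$.

**Example 2.** Aligned sets need not be balls about $\hat\beta$. By (3), the $\hat C^{-1}$-balls about shrinkage estimates $t\hat\beta+s\mathbf 1$, $t\ge0$, are aligned. So are the angular sets

$$
\{\beta\mid \|\beta\|_{\hat C^{-1}}=\|\hat\beta\|_{\hat C^{-1}},\ \ \|\beta-\hat\beta\|_{\hat C^{-1}}\le r\}.
$$

If $B(r)$ is aligned, then $\mathcal E(r)=B(r)\times\{C\mid 0\preceq C\preceq b(r)^2\hat C\}$ satisfies (c).

**Remark 1.** The equivalence of (a), (b) and (c) uses only the continuity of $m_i(\cdot,r)$ for $i\ge3$, not its special form. It therefore applies to a robust constraint on the diversification return $\frac12(\sum_jw_jC_{jj}-w^\top Cw)$, which [1] proposes for future study. If $\mathcal E(0)=\{(\hat\beta,\hat C)\}$, then (2) and (3) show that monotonicity at $r=0$ requires the diagonal of $\hat C$ to lie in $\mathbb R_+\hat\beta+\mathbb R\mathbf 1$. In all other markets, this constraint destroys property (a).

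We next change the shape of the ellipsoid. For $\Omega\succ0$, let $\mathcal E_\Omega(r)$ be the set (1) with $\|\cdot\|_{\Omega^{-1}}$ in place of $\|\cdot\|_{\hat C^{-1}}$.

**Proposition 3.** *Let $n\ge4$, $k=2$ and $\mathcal E=\mathcal E_\Omega$.*

*(i) Property (a) holds if and only if $\Omega=s\hat C-t(\hat\beta\mathbf 1^\top+\mathbf 1\hat\beta^\top)+c\,\mathbf 1\mathbf 1^\top$ for some $s,t\ge0$ and $c\in\mathbb R$.*

*(ii) Let $\kappa$ be the condition number of $\hat C^{-1/2}\Omega\hat C^{-1/2}$. Let $\mathcal P$ be closed and convex, and let $w_*$ be optimal with positive radius. Then*

$$
\sigma_{w_*}\le\frac{\kappa+1}{2\sqrt\kappa}\,\sigma_w\qquad\text{for all }w\in\mathcal P\text{ with }\mu_w\ge\mu_{w_*}.
$$

*For every $\kappa\ge1$ there is an instance with equality.*

The constant is that of the Kantorovich inequality, which has been used for unconstrained portfolios in [8, 14].

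**Remark 2.** Take $\Omega=\hat C+\hat Cw_0w_0^\top\hat C$, so that $\|w\|_\Omega^2=\sigma_w^2+x_1^2$. This family has all the symmetries of the market considered in [6]. For $\mathcal P=\mathcal W$ an efficient optimal portfolio exists, because replacing $x$ by $(|x_1|,0,\dots,0)$ harms neither constraint. Yet (a) fails by Proposition 3(i). So neither symmetry nor efficiency under the budget constraint implies efficiency under further constraints.

### 4.2 The case: convex constraints

In this subsection $n\ge2$, $k=2$, the family is isotropic, and $\mathcal P$ is closed and convex. We assume that some $w^+\in\mathcal P$ has $\mu_{w^+}>\bar\mu$. This is automatic for $\mathcal P=\mathcal W$, and without it no portfolio has a positive radius.

Let $S_w:=(\mu_w-\bar\mu)/\sigma_w$ be the Sharpe ratio. For $\lambda\ge0$, define

$$
w(\lambda):=\arg\min\{\tfrac12\sigma_w^2-\lambda\mu_w\mid w\in\mathcal P\},
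$$

with return $\mu(\lambda)$, risk $\sigma(\lambda)$ and Sharpe ratio $S(\lambda)$. Set

$$
G(\lambda):=\max\big\{\lambda S(\lambda)-\sigma(\lambda),\ \ \psi(S(\lambda)_+)\,\sigma(\lambda)-\bar\sigma\big\}. \tag{6}
$$

Let $w_T$ be the maximizer of $S_w$ over $\mathcal P$, which is unique if it exists. The two critical risk levels are

$$
\sigma_\ell:=\psi(S(0)_+)\,\sigma(0),\qquad \sigma_u:=\psi(S_{w_T})\,\sigma_{w_T},
$$

with $\sigma_u:=\infty$ if $w_T$ does not exist.

**Theorem 2.** *(i) There is a $\lambda_*\ge0$ with $G(\lambda_*)\ge0$ and $\lambda_*G(\lambda_*)=0$. For any such $\lambda_*$, model (4) is feasible if and only if $\mu(\lambda_*)\ge\bar\mu$ and $\sigma(\lambda_*)\le\bar\sigma$. In that case $w_*:=w(\lambda_*)$ is the only optimal portfolio, and it is efficient in $\mathcal P$.*

*(ii) Suppose (4) is feasible. If $\bar\sigma\le\sigma_\ell$, then $w_*=w(0)$. If $\bar\sigma\ge\sigma_u$, then $w_*=w_T$. If $\sigma_\ell<\bar\sigma<\sigma_u$, then $\psi(S_{w_*})\,\sigma_{w_*}=\bar\sigma$.*

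For the two likelihood regions, the last equation says that the risk and return $(\sigma,\mu)$ of $w_*$ satisfy

$$
\sigma^2+(\mu-\bar\mu)^2=
\begin{cases}
\bar\sigma^2 & \text{for }\mathcal E_{pl},\\[2pt]
\bar\sigma^2\exp(\sigma^2/\bar\sigma^2-1) & \text{for }\mathcal E_{fl}.
\end{cases} \tag{7}
$$

On the region $\mu\ge\bar\mu$, $0<\sigma\le\bar\sigma$, both curves are strictly decreasing. Each therefore meets the efficient frontier of $\mathcal P$ at most once. Neither curve depends on $\mathcal P$ or on the data.

**Remark 3.** For $\mathcal E_{pl}$, the usual substitution of fractional programming [15] turns (4) into a single convex program:

$$
\max_{y,t,d}\ d\quad\text{s.t.}\quad \|y\|_{\hat C}\le1,\quad \hat\beta^\top y-\bar\mu t\ge d\ge0,\quad \sqrt{1+d^2}\le\bar\sigma t,\quad y\in t\mathcal P .
$$

A feasible pair $(w,r)$ gives the feasible point $t=1/\sigma_w$, $y=tw$, $d=a(r)$. Conversely, a feasible point gives $w=y/t$ with $\sigma_w\le1/t$, and hence $R(w)\ge a^{-1}(d)$. One conic program thus replaces the sequence solved in [1].

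### 4.3 The case: linear constraints

Now let $\mathcal E=\mathcal E_{pl}$, $k=2$ and $\mathcal P=\{w\in\mathcal W\mid Aw\le c\}$. In the setting of Theorem 2(ii), let $F$ be the affine set defined by the budget constraint and by the inequalities active at $w_*$, taken as equations. Let $w_F$ be its minimum variance portfolio, with return $\mu_F$ and risk $\sigma_F$. Let $v_F$ be the $\hat C$-orthogonal projection of $\hat C^{-1}\hat\beta$ onto the subspace $F-w_F$, and put $h:=\|v_F\|^2_{\hat C}$.

**Corollary 1.** *If $h=0$, then $w_*=w_F$. Otherwise $w_*=w_F+\lambda v_F$, where*

$$
\lambda=\begin{cases}
0&\text{if }\bar\sigma\le\sigma_\ell,\\[3pt]
\dfrac{\bar\mu-\mu_F+\sqrt{\Delta/h}}{1+h}&\text{if }\sigma_\ell<\bar\sigma<\sigma_u,\\[8pt]
\sigma_F^2/(\mu_F-\bar\mu)&\text{if }\bar\sigma\ge\sigma_u,
\end{cases}
$$

*and $\Delta:=(1+h)(\bar\sigma^2-\sigma_F^2)-(\mu_F-\bar\mu)^2$.*

For $\mathcal P=\mathcal W$ we have $w_F=w_{mvp}$, $v_F=\mu_0w_0$ and $h=\mu_0^2$, and we recover Theorems 5 and 6 of [1]. In general $F$ is one of exponentially many candidates. The next result shows that they need not be enumerated.

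**Theorem 3.** *Suppose that $\hat\beta,\hat C,A,c,\bar\mu$ and $\bar\sigma^2$ are rational. There is an algorithm, polynomial in the bit size of the input, that decides whether (4) is feasible. If it is, the algorithm returns exactly an efficient optimal portfolio and the number $e^{2r_*}$, where $r_*$ is the optimal radius. All returned numbers lie in one field $\mathbb Q(\sqrt q)$ with $q\ge 0$ rational.*

## 5 A Numerical Example

Take $\hat C=I_3$, $\hat\beta=(0,1,2)^\top$, $\bar\mu=1$ and $\bar\sigma^2=3/2$, and forbid short sales. Then

$$
w(\lambda)=\begin{cases}(\tfrac13-\lambda,\ \tfrac13,\ \tfrac13+\lambda),&0\le\lambda\le\tfrac13,\\[2pt] (0,\ \tfrac{1-\lambda}2,\ \tfrac{1+\lambda}2),&\tfrac13\le\lambda\le1 .\end{cases}
$$

**(a) Profile likelihood.** The formula of [1] gives the first asset the negative weight $(2-\sqrt7)/6$, so it does not apply. Here $\sigma_\ell^2=1/3$ and $\sigma_u^2=2$. The circle in (7) meets the second piece of the path, where $h=1/2$, $\mu_F=3/2$, $\sigma_F^2=1/2$ and $\Delta=5/4$. Corollary 1 gives

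$$
w_*=\Big(0,\ \frac{4-\sqrt{10}}6,\ \frac{2+\sqrt{10}}6\Big),\qquad e^{2r_*}=\frac{3(10+\sqrt{10})}{20},\qquad r_*\approx0.340 .
$$

**(b) Full likelihood.** The second curve in (7) meets the first piece, at $\lambda\approx0.266$. Hence $w_*\approx(0.068,\,0.333,\,0.599)$ and $r_*\approx0.234$. Under $\mathcal E_{fl}$, the portfolio from (a) has a radius of only about $0.093$. Both portfolios are efficient, but freeing the covariance matrix moves the choice well down the frontier.

## 6 Conclusion

The efficiency found in [1] survives all portfolio constraints exactly when the sets $K_i(r)$ are aligned with the estimated mean. For isotropic families and convex constraints, a scalar condition identifies the unique solution. For the original model with linear constraints, that solution has a closed form and can be computed exactly in polynomial time.

These results concern the estimated frontier and assume a nonsingular covariance estimate. They make no claim about out-of-sample performance. A natural next step is to extend the sharp bound of Proposition 3 beyond ellipsoids.

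## Appendix A  Proof of Proposition 1

Write $m:=m_K$. We first show that

$$
K^\uparrow=\{q\mid q^\top w\ge m(w)\text{ for all }w\in\mathcal W\}. \tag{A.1}
$$

The inclusion $\subseteq$ is clear. The set $K^\uparrow$ is closed and convex, so for $q\notin K^\uparrow$ there is a $v$ with $q^\top v<\inf_{p\in K^\uparrow}p^\top v$. This forces $\mathbf 1^\top v\ge0$. Since $K$ is compact, the inequality $q^\top v<\min_{p\in K}p^\top v$ persists when $v$ is replaced by $v+\varepsilon w_{mvp}$ with small $\varepsilon>0$. The new vector has a positive sum. Rescaling it gives $w\in\mathcal W$ with $q^\top w<m(w)$, which proves (A.1).

From now on we use the coordinates of Section 2, in which $y$ weakly dominates $x$ if and only if $y_1\ge x_1$ and $\|y\|\le\|x\|$.

*Monotone implies aligned.* Let $(\nu,\xi)\in K$, and let $\zeta\ne\xi$ satisfy $\|\zeta\|=\|\xi\|$ and $\zeta_1\ge\xi_1$. Put $u:=(\zeta-\xi)/\|\zeta-\xi\|$ and $Q:=I-2uu^\top$. Then $u_1\ge0$ and $Q\xi=\zeta$. Take any $x$.

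- If $u^\top x\ge0$, then $\nu+\zeta^\top x\ge\nu+\xi^\top x\ge m(x)$.
- If $u^\top x<0$, then $(Qx)_1\ge x_1$ and $\|Qx\|=\|x\|$. Hence $\nu+\zeta^\top x=\nu+\xi^\top Qx\ge m(Qx)\ge m(x)$.

By (A.1), $(\nu,\zeta)\in K^\uparrow$.

*Aligned implies monotone.* First let $y\ne x$ satisfy $\|y\|=\|x\|$ and $y_1\ge x_1$. Put $u:=(y-x)/\|y-x\|$ and $Q:=I-2uu^\top$, so that $u_1\ge0$ and $Qx=y$. Let $(\nu,\xi)\in K$ attain $m(y)$.

- If $u^\top\xi\ge0$, then $m(y)\ge\nu+\xi^\top x\ge m(x)$.
- If $u^\top\xi<0$, then $(Q\xi)_1\ge\xi_1$, so $(\nu,Q\xi)\in K^\uparrow$. Hence $m(y)=\nu+(Q\xi)^\top x\ge m(x)$.

Now let $\|y\|<\|x\|$ and $y_1\ge x_1$. As $n\ge3$, the point $y$ lies between two points that have norm $\|x\|$ and first coordinate $y_1$. At both of them $m$ is at least $m(x)$. Since $m$ is concave, $m(y)\ge m(x)$. $\square$

## Appendix B  Proof of Proposition 2

The function $\varphi$ vanishes at $1$, decreases on $(0,1]$, increases on $[1,\infty)$, and tends to infinity at both ends. Let $y_j$ be the eigenvalues of $\hat C^{-1}C$, and $y_j'$ those of $C_\beta^{-1}C$. Using $\det C_\beta=\det\hat C\,(1+\|\beta-\hat\beta\|^2_{\hat C^{-1}})$, we obtain two expressions for $D$:

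$$
2D=\sum_j\varphi(y_j)+\|\beta-\hat\beta\|^2_{C^{-1}}=\sum_j\varphi(y_j')+\ln\big(1+\|\beta-\hat\beta\|^2_{\hat C^{-1}}\big).
$$

The first shows that $\mathcal E_{fl}(r)$ is compact and that $C\preceq b(r)^2\hat C$ on it. The resulting bound $\|w\|_C\le b(r)\sigma_w$ is attained at $\beta=\hat\beta$ and $C=\hat C+(b(r)^2-1)\hat Cww^\top\hat C/\sigma_w^2$. This gives $m_2$.

The second shows that $\mathcal E_{fl}(r)$ has the same set of means as (1), which gives $m_1$. It also shows that a positive value of $D$ can be lowered by an arbitrarily small move. One moves $C$ towards $C_\beta$ or, if $C=C_\beta$, moves $\beta$ towards $\hat\beta$ while keeping $C=C_\beta$. So for $r>0$ the set $\mathcal E_{fl}(r)$ is the closure of $\bigcup_{s<r}\mathcal E_{fl}(s)$, and every $m_i(w,\cdot)$ is left-continuous. $\square$

## Appendix C  Proof of Theorem 1

Proposition 1 gives (c)$\Leftrightarrow$(d), and (a)$\Rightarrow$(b) is trivial.

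**(c)$\Rightarrow$(a).** Choose $w_*$ to minimize $\sigma_w-\mu_w$ over the compact set of optimal portfolios. Suppose $w\in\mathcal P$ dominates $w_*$. By (c), $R(w)\ge R(w_*)$. So $w$ is optimal and has a smaller value of $\sigma_w-\mu_w$, a contradiction.

**(b)$\Rightarrow$(c).** Fix $i$ and $r$, and write $f(x):=m_i(w_{mvp}+Ux,r)$. This function is continuous. Call $x\to y$ a *step* if $y_1\ge x_1$ and $y^\top(y-x)\le0$.

*A step does not decrease $f$.* Let $x\ne y$, and let $\mathcal P$ be the segment joining them. For $0<s\le1$, the point $z=y+s(x-y)$ has $z_1\le y_1$ and

$$
\|z\|^2=\|y\|^2+2s\,y^\top(x-y)+s^2\|x-y\|^2>\|y\|^2 .
$$

Thus $y$ is the only efficient point of $\mathcal P$. Choose the targets

$$
\tau_i:=\max_{\mathcal P}m_i(\cdot,r),\qquad \tau_j:=\min_{\mathcal P}m_j(\cdot,r)\quad(j\ne i).
$$

A maximizer of $m_i(\cdot,r)$ on $\mathcal P$ has radius at least $r$. By (b), $y$ is optimal, so $R(y)\ge r$. Hence $f(y)\ge\tau_i\ge f(x)$.

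*Three moves do not decrease $f$.* Suppose a vector $x$ in a plane is rotated through $\varepsilon\in[0,\pi/2]$ and multiplied by $\cos\varepsilon$. The result $y$ is the orthogonal projection of $x$ onto a line, so $y^\top(y-x)=0$. Doing this $L$ times with $\varepsilon=\vartheta/L$ rotates the vector through $\vartheta$ and multiplies it by $\cos^L(\vartheta/L)$, which tends to $1$ as $L\to\infty$. Write $x=(x_1,x')$ with $x'\in\mathbb R^{n-2}$.

1. *Rotation towards the positive first axis.* Write $x=\rho(\cos\theta,\,u\sin\theta)$ with $\|u\|=1$ and $\theta\in[0,\pi]$. Use the construction to lower the angle from $\theta$ to any value in $[0,\theta]$. A stage that lowers the angle from $\omega+\varepsilon$ to $\omega$ changes the first coordinate by a nonnegative multiple of
$$\cos\varepsilon\cos\omega-\cos(\omega+\varepsilon)=\sin\omega\sin\varepsilon\ge0 .$$
So each stage is a step. By continuity, the exact rotation does not decrease $f$.

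2. *Rotation of $x'$ with $x_1$ fixed.* Since $n-2\ge2$, the construction can turn $x'$ to any direction. Each stage is a step, and we again pass to the limit.

3. *Shrinking $x'$.* For $0\le t\le1$, the move $(x_1,x')\to(x_1,tx')$ is itself a step.

Now let $y_1\ge x_1$ and $\|y\|\le\|x\|$. Since $x_1\le y_1\le\|x\|$, move 1 takes $x$ to a point $z$ with $z_1=y_1$ and $\|z\|=\|x\|$. Then $\|z'\|\ge\|y'\|$, so moves 2 and 3 take $z$ to $y$. Therefore $f(y)\ge f(x)$. $\square$

## Appendix D  Proof of Proposition 3

With $a=\sqrt{e^{2r}-1}$, the Cauchy–Schwarz inequality gives

$$
m_1(w,r)=\mu_w-a\|w\|_\Omega,\qquad m_2(w,r)=-\big(\sigma_w^2+a^2\|w\|_\Omega^2\big)^{1/2}.
$$

**(i)** If $\Omega$ has the stated form, then $\|w\|_\Omega^2=s\sigma_w^2-2t\mu_w+c$ on $\mathcal W$. So $m_1$ and $m_2$ are monotone, and Theorem 1 applies.

Conversely, suppose (a) holds. Then $m_1/a$ is monotone, and letting $a\to\infty$ shows that $-\|w\|_\Omega$ is monotone. In particular, the quadratic polynomial $g(x):=\|w\|^2_\Omega$ depends only on $x_1$ and $\|x\|$. Hence

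$$
g(x)=s\|x\|^2+s'x_1^2-2t'x_1+c' .
$$

It is nondecreasing in $\|x\|$ at fixed $x_1$, so $s\ge0$. It is nonincreasing in $x_1$ on spheres of every radius, so $s'=0$ and $t'\ge0$. By (2), $\|w\|_\Omega^2=s\sigma_w^2-2t\mu_w+c$ on $\mathcal W$, with $t=t'/\mu_0$. Two quadratic forms that agree on $\mathcal W$ agree everywhere, which gives the stated form.

**(ii)** We may assume $\sigma_w<\sigma_{w_*}$, so that $w_*^\top\hat C(w-w_*)<0$. Suppose that also $w_*^\top\Omega(w-w_*)<0$. A short move from $w_*$ towards $w$ then lowers both norms and does not lower the return. As $a(r_*)>0$, both constraints become strict at $r_*$, and a larger radius is feasible. This contradicts optimality, so $w_*^\top\Omega w_*\le w_*^\top\Omega w$.

Put $y:=\hat C^{1/2}w_*$ and $M:=\hat C^{-1/2}\Omega\hat C^{-1/2}$. The last inequality gives $y^\top My\le\|My\|\,\sigma_w$. The Kantorovich inequality [16, Section 7.4] states that

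$$
\|y\|\,\|My\|\le\frac{\kappa+1}{2\sqrt\kappa}\,y^\top My .
$$

Since $\|y\|=\sigma_{w_*}$, the bound follows.

For equality, take $\Omega=I$, $\hat C=\operatorname{diag}(1,\kappa,1,\dots,1)$, $\hat\beta=(1,1,0,\dots,0)^\top$, $\bar\mu=0$ and $\bar\sigma$ large. Let $\mathcal P$ consist of the long-only portfolios of the first two assets, all of which have return $1$. The optimal portfolio minimizes $\|w\|$, so it has equal weights and variance $(1+\kappa)/4$. The least variance in $\mathcal P$ is $\kappa/(1+\kappa)$. The ratio of these variances is $(\kappa+1)^2/(4\kappa)$. $\square$

## Appendix E  Proofs of Theorem 2 and Corollary 1

The portfolio $w(\lambda)$ is the $\hat C$-projection of $\lambda\hat C^{-1}\hat\beta$ onto $\mathcal P$. So $w(\cdot)$ and $G$ are continuous, and

$$
\lambda(\mu_w-\mu(\lambda))\le w(\lambda)^\top\hat C(w-w(\lambda))\qquad\text{for all }w\in\mathcal P .
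$$

Distinct points of $\mathcal W$ are not parallel, so the Cauchy–Schwarz inequality yields

$$
\lambda\big(\mu_w-\mu(\lambda)\big)<\sigma(\lambda)\big(\sigma_w-\sigma(\lambda)\big)\qquad\text{for all }w\in\mathcal P\setminus\{w(\lambda)\}. \tag{E.1}
$$

In particular, no other member of $\mathcal P$ weakly dominates $w(\lambda)$, so $w(\lambda)$ is efficient.

**Existence of $\lambda_*$.** Suppose $G(\lambda)<0$. Then $\lambda(\mu(\lambda)-\bar\mu)<\sigma(\lambda)^2$, and $\sigma(\lambda)<\bar\sigma$ because $\psi\ge1$. Adding the non-strict form of (E.1) for $w^+$ gives

$$
\lambda(\mu_{w^+}-\bar\mu)<\sigma(\lambda)\,\sigma_{w^+}<\bar\sigma^2+\sigma_{w^+}^2 .
$$

Therefore

$$
G(\bar\lambda)\ge0\qquad\text{for}\quad\bar\lambda:=\frac{\bar\sigma^2+\sigma^2_{w^+}}{\mu_{w^+}-\bar\mu}. \tag{E.2}
$$

So either $G(0)\ge0$, or $G$ has a zero in $(0,\bar\lambda]$. Fix any $\lambda_*$ as in the theorem, and write $\mu_*,\sigma_*,S_*$ for the return, risk and Sharpe ratio of $w_*$.

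**Feasibility.** By (5), a portfolio $w\in\mathcal P$ is feasible exactly when $\mu_w\ge\bar\mu$ and $\sigma_w\le\bar\sigma$. Suppose such a $w$ exists. We show that $w_*$ is feasible too.

If $\lambda_*=0$, then $\sigma_*\le\sigma_w\le\bar\sigma$. If $\lambda_*>0$, then $G(\lambda_*)=0$, which also gives $\sigma_*\le\bar\sigma$.

Suppose $\mu_*<\bar\mu$. The first entry in (6) is then negative, so the second is nonnegative. Since $\psi(0)=1$, this means $\sigma_*\ge\bar\sigma$. But then $w$ dominates $w_*$, which is impossible. Hence $w_*$ is feasible.

**Optimality and uniqueness.** As in [1], a feasible portfolio has radius $R(w)=\min\{r_m(w),r_v(w)\}$, where now

$$
r_m(w):=a^{-1}(S_w),\qquad r_v(w):=b^{-1}(\bar\sigma/\sigma_w).
$$

At $\lambda_*$, the second entry in (6) has the sign of $r_m(w_*)-r_v(w_*)$. Suppose that some $w\in\mathcal P\setminus\{w_*\}$ has $R(w)\ge R(w_*)$.

If $\lambda_*=0$, the first entry is negative, so the second is nonnegative and $R(w_*)=r_v(w_*)$. Since $\sigma_w>\sigma_*$, we get $R(w)\le r_v(w)<R(w_*)$, a contradiction.

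If $\lambda_*>0$, both entries are at most zero, and one of them equals zero. Thus $R(w_*)=r_m(w_*)$, and so $S_w\ge S_*$. This gives $\mu_w-\mu_*\ge S_*(\sigma_w-\sigma_*)$. By (E.1),

$$
(\sigma_*-\lambda_*S_*)(\sigma_w-\sigma_*)>0 .
$$

The first factor is nonnegative, so both factors are positive. It is therefore the second entry of (6) that vanishes. Hence $R(w_*)=r_v(w_*)>r_v(w)\ge R(w)$, again a contradiction. This proves (i).

**The three regimes.** The maximal Sharpe ratio is positive, and $\sigma_w$ is strictly convex on $\mathcal W$. The midpoint of two distinct maximizers would thus have a larger ratio, so $w_T$ is unique.

If $\bar\sigma\le\sigma_\ell$, then $G(0)\ge0$, and we may take $\lambda_*=0$.

If $\bar\sigma\ge\sigma_u$, then $w_T$ is feasible and $R(w_T)=r_m(w_T)\ge R(w)$ for all $w\in\mathcal P$. So $w_*=w_T$.

If $\sigma_\ell<\bar\sigma<\sigma_u$, then $G(0)<0$, so $\lambda_*>0$ and $G(\lambda_*)=0$. Suppose the first entry vanishes, so that $\lambda_*S_*=\sigma_*$. Then (E.1) gives $S_w<S_*$ for all other $w\in\mathcal P$, so $w_*=w_T$. The second entry now gives $\sigma_u\le\bar\sigma$, which is false. So the second entry vanishes, and (ii) follows. $\square$

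**Proof of Corollary 1.** Near $w_*$, the set $F$ is contained in $\mathcal P$. By convexity, $w_*$ therefore minimizes $\frac12\sigma_w^2-\lambda_*\mu_w$ over all of $F$. Hence $w_*=w_F+\lambda_*v_F$, which settles the case $h=0$ and the first regime.

Let $h>0$ and $\delta:=\mu_F-\bar\mu$. Along the line $w_F+\lambda v_F$,

$$
\mu-\bar\mu=\delta+\lambda h,\qquad \sigma^2=\sigma_F^2+\lambda^2h .
$$

In the third regime, $\lambda_*$ is a local maximizer of the Sharpe ratio on this line. The derivative of the ratio is $h(\sigma_F^2-\lambda\delta)/\sigma^3$, so $\lambda_*=\sigma_F^2/\delta$.

In the middle regime, (7) reads

$$
\sigma_F^2+\lambda^2h+(\delta+\lambda h)^2=\bar\sigma^2 ,
$$

with roots $(-\delta\pm\sqrt{\Delta/h})/(1+h)$. At $\lambda_*$, the derivative of the left side is $2h(\lambda_*+\mu_*-\bar\mu)>0$. So $\lambda_*$ is the larger root. $\square$

## Appendix F  Proof of Theorem 3

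We use two published facts.

- A linear or convex quadratic program with rational data can be solved exactly in polynomial time [12, 13].
- Given a rational $t$ and a positive integer $M$, one can find in polynomial time the fraction with denominator at most $M$ at distance less than $1/(2M^2)$ from $t$, or decide that none exists [13, Chapter 6].

**Breakpoints.** Suppose $\mathcal P\neq\emptyset$. For each $\lambda\ge0$, the Karush–Kuhn–Tucker conditions for $w(\lambda)$ take the form

$$
\hat Cw+\eta_0\mathbf 1+A_J^\top\eta=\lambda\hat\beta,\quad \mathbf 1^\top w=1,\quad A_Jw=c_J,\qquad \eta\ge0,\quad Aw\le c ,
$$

for some set $J$ of rows. By Carathéodory's theorem, applied modulo $\mathbb R\mathbf 1$, we may choose $J$ so that $\mathbf 1$ and the rows of $A_J$ are linearly independent. The equations then form a nonsingular system of order at most $2n$, whose solution is affine in $\lambda$.

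The inequalities hold on a closed interval $I_J\subseteq[0,\infty)$, on which this solution equals $w(\lambda)$. These intervals cover $[0,\infty)$. By Cramer's rule and Hadamard's inequality, we can compute an integer $M$ of polynomial bit size such that every finite endpoint of every $I_J$ is a fraction with denominator at most $M$.

Let $[\lambda_1,\lambda_2]\subset[0,\infty)$ have no such fraction in its interior. Any $I_J$ that contains its midpoint contains the whole interval. So $w(\cdot)$ is affine on $[\lambda_1,\lambda_2]$.

**The algorithm.** The function $G$ has the same sign as

$$
\tilde G(\lambda):=\max\big\{\lambda(\mu(\lambda)-\bar\mu)-\sigma(\lambda)^2,\ \ \sigma(\lambda)^2+(\mu(\lambda)-\bar\mu)_+^2-\bar\sigma^2\big\}.
$$

At a rational $\lambda$, this value is rational and is obtained from one quadratic program.

1. Search for $w^+$ by linear programming. If there is none, every feasible portfolio has return $\bar\mu$ and radius zero. In that case minimize the variance over $\{w\in\mathcal P\mid\mu_w\ge\bar\mu\}$. Return the minimizer if it exists and has variance at most $\bar\sigma^2$, and report infeasibility otherwise.

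2. If $\tilde G(0)\ge0$, set $\lambda_*=0$ and go to step 5. Otherwise start from $[\lambda_1,\lambda_2]=[0,\bar\lambda]$, with $\bar\lambda$ from (E.2). Bisect, keeping $\tilde G(\lambda_1)<0\le\tilde G(\lambda_2)$, until $\lambda_2-\lambda_1<1/(2M^2)$.

3. The interval now contains at most one fraction with denominator at most $M$. If there is one in its interior, split the interval there and keep the part with the same sign pattern.

4. The path is now affine on $[\lambda_1,\lambda_2]$, so it is determined by $w(\lambda_1)$ and $w(\lambda_2)$. Form the three rational polynomials in $\lambda$
$$\lambda(\mu-\bar\mu)-\sigma^2,\qquad \sigma^2+(\mu-\bar\mu)^2-\bar\sigma^2,\qquad \sigma^2-\bar\sigma^2 ,$$
each of degree at most two, and discard those that vanish identically. Among their roots in $[\lambda_1,\lambda_2]$, choose $\lambda_*$ with $\tilde G(\lambda_*)=0$.

5. If $\mu(\lambda_*)\ge\bar\mu$ and $\sigma(\lambda_*)^2\le\bar\sigma^2$, return $w(\lambda_*)$ and
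$$e^{2r_*}=\min\{1+S(\lambda_*)^2,\ \bar\sigma^2/\sigma(\lambda_*)^2\}.$$
Otherwise report infeasibility.

**Correctness and running time.** To see that step 4 succeeds, consider the first zero of $\tilde G$ in $(\lambda_1,\lambda_2]$. Just to its left, the entry of $\tilde G$ that vanishes there is negative and coincides with one of the three polynomials. That polynomial is therefore not identically zero, and the first zero is among the at most six candidates. Theorem 2(i) then shows that step 5 is correct.

Step 2 solves $O(\log(2+\bar\lambda M^2))$ quadratic programs, each of polynomial size. Steps 4 and 5 need only arithmetic and sign tests in a quadratic extension of $\mathbb Q$, on numbers of polynomial size. The total time is therefore polynomial. $\square$

## References

[1] Wang, Y., Kong, L., Ahipasaoglu, S.D., Qi, H.: Portfolio selection by joint estimation-robustness optimization with the return and risk constraints. arXiv:2610.17756 (2026)

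[2] Markowitz, H.: Portfolio selection. Journal of Finance 7, 77–91 (1952)

[3] Ben-Tal, A., El Ghaoui, L., Nemirovski, A.: Robust Optimization. Princeton University Press (2009)

[4] Schöttle, K., Werner, R.: Robustness properties of mean-variance portfolios. Optimization 58, 641–663 (2009)

[5] Baviera, R., Bianchi, G.: Model risk in mean-variance portfolio selection: an analytic solution to the worst-case approach. arXiv:1902.06623 (2019)

[6] Armstrong, J.: The Markowitz category. SIAM Journal on Financial Mathematics 9, 994–1016 (2018)

[7] Cornuéjols, G., Elçi, Ö., Patil, V.: Addressing estimation errors on expected asset returns through robust portfolio optimization. Optimization Online (2024)

[8] Golts, M., Jones, G.C.: A sharper angle on optimization. Working paper (2009)

[9] Zhu, T., Xie, J., Sim, M.: Joint estimation and robustness optimization. Management Science 68, 1659–1677 (2022)

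[10] Brock, F., Solynin, A.Yu.: An approach to symmetrization via polarization. Transactions of the American Mathematical Society 352, 1759–1796 (2000)

[11] Markowitz, H.: The optimization of a quadratic function subject to linear constraints. Naval Research Logistics Quarterly 3, 111–133 (1956)

[12] Kozlov, M.K., Tarasov, S.P., Khachiyan, L.G.: The polynomial solvability of convex quadratic programming. USSR Computational Mathematics and Mathematical Physics 20(5), 223–228 (1980)

[13] Schrijver, A.: Theory of Linear and Integer Programming. Wiley (1986)

[14] Donoho, D.L., Ghorbani, B.: Optimal covariance estimation for condition number loss in the spiked model. arXiv:1810.07403 (2018)

[15] Schaible, S.: Parameter-free convex equivalent and dual programs of fractional programming problems. Zeitschrift für Operations Research 18, 187–196 (1974)

[16] Horn, R.A., Johnson, C.R.: Matrix Analysis, 2nd edn. Cambridge University Press (2013)
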